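# Continuous-time approximation of probability distributions: sharp exponents for a shared Gaussian dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing an evolving distribution through fixed components is attractive whenever those components must keep their meaning over time. Álvarez-López and Matabuena (2026) proved that Gaussian mixtures with fixed components and continuous weights approximate a continuous curve of densities in $L^1$, uniformly in time. We determine how many components this takes. For compactly supported densities on $\mathbb R^d$ that are $C^s$ in time and space, and that may vanish, the worst-case error with $K$ components is $K^{-\theta+o(1)}$, where
$$
\theta=\min\Big\{\frac sd,\ \frac{6+s(d-1)}{d(d+1)},\ \frac6{d+1}\Big\}.
$$
This holds for every $s>0$ and $d\ge1$. We also treat a range of unequal temporal and spatial smoothness, and show that spherical components have the exponent $\min\{s,3\}/d$.

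## 1 Introduction

Gaussian mixtures are a standard way to represent a density. For a time-indexed family $\{f_t\}$, Álvarez-López and Matabuena (2026) propose keeping the components fixed and letting only the weights evolve, so that distributions at different times can be compared component by component.

Their universality theorem (Theorem A.1 in that paper) supports this choice. A tight family of densities that is equicontinuous under translations can be approximated in $L^1$, uniformly in $t$, from one finite dictionary. The weights can be taken continuous when the family is continuous. The theorem states no rate, and the estimates in its proof give at best $K^{-2/(3d)}$ for smooth, compactly supported densities. In this paper, we find the optimal exponent.

### Problem formulation

Let $C^s$ be the space of bounded functions with $\lceil s\rceil-1$ bounded derivatives, the highest of which are Hölder continuous of order $s-\lceil s\rceil+1$. We write $[\,\cdot\,]_s$ for this last seminorm. For $s,\beta>0$, let $\mathcal F^{s,\beta}$ consist of the curves $f_t=f(t,\cdot)$, $t\in[0,1]$, of probability densities supported in $[0,1]^d$ with
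$$
\sup_t\|f(t,\cdot)\|_{C^s(\mathbb R^d)}+\sup_x\|f(\cdot,x)\|_{C^\beta([0,1])}\le R .
$$
The radius $R$ is fixed and sufficiently large in terms of $d,s,\beta$.

A *dictionary* is a finite set of Gaussian densities. Our target quantity is
$$
E_K=\sup_{f\in\mathcal F^{s,\beta}}\ \inf_{(m_k,\Sigma_k)_{k\le K},\ \alpha}\ \sup_{t\in[0,1]}\Big\|f_t-\sum_{k=1}^K\alpha_k(t)\,\mathcal N(\cdot\mid m_k,\Sigma_k)\Big\|_{L^1(\mathbb R^d)},
$$
where $\alpha$ ranges over continuous paths in the simplex $\Delta^{K-1}$. The dictionary may depend on the curve, but not on time. We write $E_K^{\rm sph}$ when every $\Sigma_k$ must be a multiple of $\mathsf{Id}$.

### Mixture approximation and earlier work

For a single density, Kruijer et al. (2010) and Shen et al. (2013) obtain approximation of arbitrarily high order by positive mixtures. They impose conditions on $\log f$ or on the ratios $D^jf/f$, which Hölder regularity alone does not imply. Norets (2010) and Norets and Pati (2017) study conditional densities with covariate-dependent weights.

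More recently, Nguyen et al. (2025) give $L^p$ rates, $1<p<\infty$, for Sobolev smoothness at most one, and observe that convolution with a positive kernel cannot exceed order two. Ma et al. (2024) obtain matching bounds when the target is itself a Gaussian location mixture. Tekriwal et al. (2026) prove a qualitative universality result with moving means.

Signed Gaussian sums are studied by Hangelbroek and Ron (2010), Erb et al. (2019) and Darrow (2026). Those results do not address the positivity of the weights, which causes two of the three regimes found here. We know of no earlier matching bounds for $E_K$.

### Contributions

1. We determine the exponent of $E_K$ for $\beta=s$, for all $s$ and $d$. When $d\ge2$ it has phase transitions at $s=3$ and $s=6$.
2. We determine the trade-off between temporal and spatial smoothness for all $s\ge4$ and $\beta\ge2$.
3. We show that a fixed grid with one common variance attains the exponent $\min\{s,3\}/d$. This is optimal among spherical dictionaries, and among all Gaussian dictionaries when $\beta\le1/d$.

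## 2 Geometric motivation: a density that vanishes on a moving sphere

This section is heuristic and is not used in the proofs. Suppose that $f_t(x)$ behaves like $(1-|x-z(t)|^2)^2$ near a moving sphere. A positive mixture of resolution $\delta$ fills in the valley along the sphere, which costs $\delta^3$ in $L^1$.

Round components of size $\delta$ must cover the whole region swept by the sphere, so $\delta^{-d}$ of them are needed. Tangent plates of thickness $\delta$ and width $\sqrt\delta$ cover one sweep with only $\delta^{-(d+1)/2}$ components. However, a plate cannot be reused when the sphere returns with a different tangent plane.

Now take $r^{-d}$ copies of this picture, each of size $r$ and height $r^s$. Their small height allows them to move quickly: $C^\beta$ regularity permits $r^{-s/\beta}$ sweeps. An error $r^s\delta^3$ should therefore require
$$
K\approx r^{-d}\min\big\{r^{-s/\beta}\delta^{-(d+1)/2},\ \delta^{-d}\big\}.
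$$
The three exponents below correspond to $\delta\approx1$, to equality of the two terms in the minimum, and to $r\approx1$.

## 3 Main results and methodology

### 3.1 Approximation rates

Define
$$
\theta=\min\Big\{\frac sd,\ \ \frac sd\cdot\frac{6+\beta(d-1)}{2s+\beta(d-1)},\ \ \frac6{d+1}\Big\},\qquad \theta_0=\frac{\min\{s,3\}}d. \tag{1}
$$
Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,\beta,R$, and on $\eta$ where it appears.

**Theorem 3.1 (Sharp universality).** *Suppose that $\beta=s$, or that $s\le3$, or that $s\ge4$ and $\beta\ge2$. Then, for every $\eta>0$ and $K\ge2$,*
$$
c\,(K\log^dK)^{-\theta}\le E_K\le C_\eta K^{-\theta+\eta}.
$$
*The lower bound holds for all $s,\beta>0$.*

For bivariate curves with $\beta=s$, the exponent is $3/2$ at $s=3$, $5/3$ at $s=4$, and $2$ for $s\ge6$. The estimates in the original universality proof give $1/3$. The next result describes the common-variance dictionaries used in that proof.

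**Theorem 3.2 (Spherical dictionaries and rough curves).** *Let $s,\beta>0$ and $K\ge2$. There is a single dictionary of at most $K$ Gaussians, with a common spherical covariance, that approximates every curve in $\mathcal F^{s,\beta}$ with error at most $C(K/\log^{d/2}K)^{-\theta_0}$. Conversely,*
$$
E_K^{\rm sph}\ge c\,(K\log^dK)^{-\theta_0},
$$
*and the same lower bound holds for $E_K$ if $\beta\le1/d$.*

**Remark 3.3.** The weights in both upper bounds can be taken $C^\infty$. The grid construction works at each time separately, so it also recovers the qualitative theorem, after truncating, mollifying and rescaling the family.

**Remark 3.4.** Compact support in Theorem 3.1 can be relaxed. Suppose that the norms defining $\mathcal F^{s,\beta}$, restricted to $j+[-1,1]^d$, are $O((1+|j|)^{-A})$ for $j\in\mathbb Z^d$, with $A>d(1+\theta)$. Split $f$ by a smooth partition of unity and give the piece near $j$ a dictionary of size $\lfloor cK(1+|j|)^{-A/(1+\theta)}\rfloor$. Appendix B does not use unit mass before the final normalization, so the errors sum to $O(K^{-\theta+\eta})$.

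### 3.2 Proposed construction

The dictionary for Theorem 3.1 has two parts. A spherical grid is used at all times. It gives high order away from the zeros of $f$, and order three without any condition on the zeros (Appendix A). Anisotropic components are then added along a tree of space-time boxes (Appendix B). The lower bounds are proved in Appendix C.

**Why a tree?** The zeros of $f$ can be very degenerate. On a suitably rescaled box, however, $f$ is either small or close to a nonnegative polynomial. By compactness, finitely many subdivision rules handle all such polynomials. A potential that halves under each rule then counts the boxes.

**Origin of the tools.** The iterated correction in Lemma A.3(ii) follows Kruijer et al. (2010) and Shen et al. (2013). The lattice discretization is standard (see Hangelbroek and Ron, 2010). The plates have the parabolic scaling of Candès and Donoho (2004). Rescaling polynomial sublevel sets and iterating is a method from decoupling theory (see Li and Yang, 2021). Lemma B.1 adapts the decomposition of Fefferman and Phong (1978), whose Hölder versions are developed by MacDonald (2023).

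## 4 Conclusion

We have turned the universality of shared Gaussian dictionaries into a rate with a sharp exponent. For jointly $C^s$ curves, full covariance matrices improve the exponent exactly when $d\ge2$ and $s>3$.

We have not determined the subpolynomial factor in $E_K$. For $s>3$, $d\ge2$ and $\beta>1/d$, the exponent also remains open outside the range of Theorem 3.1. Some restriction on $\beta$ is necessary, since Theorem 3.2 shows that the exponent drops to $\theta_0$ for very rough curves.

## Appendix A. Approximation on a grid

Write $\varphi_\tau=\mathcal N(\cdot\mid0,\tau^2\mathsf{Id})$, and let $\operatorname{cone}\mathcal D$ be the set of nonnegative combinations of a dictionary $\mathcal D$. Fix a smooth kernel $\psi$, supported in the unit ball, whose convolution reproduces polynomials up to a sufficiently large fixed degree. Put $\psi_\rho=\rho^{-d}\psi(\cdot/\rho)$.

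**Lemma A.1 (From cones to weights).** *Let $t\mapsto f_t$ be an $L^1$-continuous curve of densities, each within $\varepsilon<1$ of $\operatorname{cone}\mathcal D$. Then some $C^\infty$ path of simplex weights has error at most $3\varepsilon$ at all times.*

*Proof.* If $g\ge0$ and $\|f_t-g\|_1\le\varepsilon$, then $\|f_t-g/\|g\|_1\|_1\le2\varepsilon$. Choose such normalized mixtures on a fine grid of times and join them by a smooth partition of unity. Uniform continuity and convexity of the norm give the claim. ∎

**Lemma A.2 (Discretization).** *Let $0<\varepsilon\le1/e$ and $\tau^2\log(1/\varepsilon)\le1$. There is a dictionary $\mathcal G(\tau,\varepsilon)$ of at most $C\tau^{-d}\log^{d/2}(1/\varepsilon)$ Gaussians with covariance $\frac12\tau^2\mathsf{Id}$ such that, for every integrable $g\ge0$ supported in $[-2,2]^d$, the function $g*\varphi_\tau$ is within $C\varepsilon\|g\|_1$ of its cone.*

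*Proof.* Let $\kappa=\tau/\sqrt{\log(1/\varepsilon)}$. Poisson summation gives
$$
\kappa^d\sum_{m\in\kappa\mathbb Z^d}\varphi_{\tau/\sqrt2}(m-y)\varphi_{\tau/\sqrt2}(x-m)
=\varphi_\tau(x-y)\,\kappa^d\sum_m\varphi_{\tau/2}\Big(m-\frac{x+y}2\Big)
=\varphi_\tau(x-y)(1+O(\varepsilon)).
$$
For $y\in[-2,2]^d$ and $m\notin[-4,4]^d$, we have $\varphi_{\tau/\sqrt2}(m-y)\lesssim e^{-2/\tau^2}\varphi_\tau(m-y)$. These centers therefore carry total weight $O(\varepsilon)$. Discard them and integrate against $g(y)\,dy$. ∎

**Lemma A.3 (Positive deconvolution).**

*(i) If $0\le u\in C_c^3(\mathbb R^d)$, there is $g\ge0$, supported in $\operatorname{supp}u$, with*
$$\|u-g*\varphi_\tau\|_1\le C\tau^3\|D^3u\|_1.$$

*(ii) Let $q\ge2$ be even, $0<\tau\le\rho$, and $u=\zeta^qG$, where $G$ is smooth, $\zeta\in C_c^\infty$ and $0\le\zeta\le1$. Suppose that on $\operatorname{supp}\zeta$ we have $G>0$, $|D^j\zeta|\le C_0\rho^{-j}$ and $|D^jG|\le C_0\rho^{-j}G$ for $1\le j\le q$. Then there is $g\ge0$, supported in $\operatorname{supp}\zeta$, with*
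$$\|u-g*\varphi_\tau\|_1\le C(d,q,C_0)\,(\tau/\rho)^q\int_{\operatorname{supp}\zeta}G.$$

*Proof.* The derivative in $\lambda$ of $e^{\lambda\Delta}\sum_{j<J}(-\lambda\Delta)^ju/j!$ telescopes to $(-\lambda)^{J-1}e^{\lambda\Delta}\Delta^Ju/(J-1)!$. Hence $u_J=\sum_{j<J}(-\tau^2\Delta/2)^ju/j!$ satisfies
$$
\|u-u_J*\varphi_\tau\|_1\le\int_0^{\tau^2/2}\lambda^{J-1}\|e^{\lambda\Delta}\Delta^Ju\|_1\,d\lambda. \tag{2}
$$
We take $g=(u_J)_+$, which adds at most $\|(u_J)_-\|_1$ to the error.

For (i), let $J=2$. Moving one derivative onto the heat kernel gives $\|e^{\lambda\Delta}\Delta^2u\|_1\lesssim\lambda^{-1/2}\|D^3u\|_1$, which bounds (2). Also $(u_2)_-\le d^{-1}\sum_i(\frac d2\tau^2\partial_i^2u-u)_+$. By Fubini's theorem, it suffices to prove
$$
\int(h^2v''-v)_+\le10h^3\int|v'''|\qquad\text{for }0\le v\in C_c^3(\mathbb R),\ h>0. \tag{3}
$$
The integrand vanishes outside $\{v''>0\}$. Let $I$ be a component of this set, so that $v''=0$ at its endpoints. If $|I|\le h$, its contribution is at most $h^3\int_I|v'''|$.

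Otherwise, let $I^*$ be the $h$-neighborhood of $I$, and put $M=\int_{I^*}|v'''|\ge\sup_{I^*}|v''|$. By convexity, $I'=\{x\in I:v(x)\le h^2M\}$ is an interval, and the integrand vanishes on $I\setminus I'$. For $x\in I'$, the inequalities
$$0\le v(x\pm h)\le v(x)\pm hv'(x)+h^2M/2$$
give $|v'(x)|\le\frac32hM$. Thus $\int_{I'}h^2v''\le3h^3M$. No point lies in more than three of these $I^*$, and (3) follows.

For (ii), let $J=q/2$. The Leibniz rule gives $|D^ju|\lesssim\rho^{-j}\zeta^{q-j}G$ for $j\le q$. This bounds (2), and it shows that
$$|u_J-u|\lesssim G\sum_{j=1}^{J-1}(\tau/\rho)^{2j}\zeta^{q-2j}.$$
Consequently, for a large constant $C'$, we have $u_J\ge0$ where $\zeta\ge C'\tau/\rho$, and $|u_J|\lesssim(\tau/\rho)^qG$ elsewhere on $\operatorname{supp}\zeta$. ∎

*Proof of the upper bound in Theorem 3.2.* We may assume that $s\le3$ and that $K$ is large. Fix $0\le\chi\in C_c^\infty((-2,2)^d)$ equal to one near $[0,1]^d$. For a large constant $C$ and small $\tau$, the function $u=f_t*\psi_\tau+C\tau^s\chi$ is nonnegative, with $\|u-f_t\|_1\lesssim\tau^s$ and $\|D^3u\|_1\lesssim\tau^{s-3}$. By Lemmas A.3(i) and A.2, $f_t$ is within $C\tau^s$ of $\operatorname{cone}\mathcal G(\tau,\tau^3)$. Take $\tau$ to be a large multiple of $K^{-1/d}\sqrt{\log K}$ and apply Lemma A.1. ∎

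Since $\theta=\theta_0$ for $s\le3$, this also proves the upper bound of Theorem 3.1 in that range.

## Appendix B. Anisotropic dictionaries and the upper bound

### Parameters

Assume either that $s\ge4$ and $\beta\ge2$, or that $3<s=\beta<4$. Fix $\eta\in(0,1)$ and let $h>0$ be small. Set
$$
p=\frac s\beta,\quad\sigma=\max\{s,4\},\quad a=\frac{d+1}6,\quad b=\frac{(d+p-\sigma a)_+}{\sigma-3},\quad\gamma=a+b+\eta,\quad\varepsilon=h^{d\theta}.
$$

- If $s\ge4$, put $L=1$ and $\mu=s$. The minimum in (1) is attained by its second term when $b>0$ and by its third when $b=0$. In both cases $d\theta=(d+3b)/(a+b)$.
- If $s<4$, put $r=h^{(d-1)/(d+1)}$, $L=r^{s-4}$ and $\mu=2$. Here $b=(d+1)/3$ and $\varepsilon=h^3r^{s-3}$.

Direct substitution gives
$$
\sigma/p\ge2,\qquad3\gamma-3b>\frac{d+1}2,\qquad\sigma\gamma-3b>d+p,\qquad\gamma\ge d/\mu, \tag{4}
$$
$$
(L/\varepsilon)^{a+b}h^{3b}=h^{-d},\qquad L/\varepsilon\le h^{-\sigma},\qquad h^s\le\varepsilon,\qquad w^s\le Lw^\sigma+\varepsilon h^{-3}w^3\quad(w>0). \tag{5}
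$$
For the last inequality when $s<4$, consider $w\ge r$ and $w<r$ separately.

### Separating a small remainder

The following lemma is needed only for $3<s<4$.

**Lemma B.1 (Squares plus a remainder).** *Let $3<s<4$ and $0\le F\in C^s(\mathbb R^n)$ with $[F]_s\le1$. Then $F=F_0+|g|^2$, where $F_0\ge0$, $g$ is a $C^1$ map into a Hilbert space, and $\|F_0\|_{C^s}+\operatorname{Lip}(Dg)\le C(n,s)$.*

*Proof.* We use induction on $n$. For $n=0$, take $g=\sqrt F$. For $n\ge1$, define
$$\rho(z)=\max\Big\{1,\ \max_{0\le j\le3}|D^jF(z)|^{1/(s-j)}\Big\}.$$
Fix $z$, write $\rho=\rho(z)$, and let $\tilde F(y)=\rho^{-s}F(z+\rho y)$. This function has bounded $C^s$ norm on a fixed ball. In particular, $\rho(z')/\rho(z)\in[\frac12,2]$ when $|z'-z|\le c\rho(z)$.

For any sufficiently small fixed $c$, there is therefore a locally finite partition $\sum\chi_m^2=1$ of bounded overlap, with $\chi_m$ supported in $B(z_m,c\rho(z_m))$ and $|D^j\chi_m|\lesssim\rho(z_m)^{-j}$ (Hörmander, 1983, §1.4).

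It suffices to find a decomposition $F=F_{0,m}+|g_m|^2$ with the stated bounds on each such ball. Indeed, $|g_m|\le\sqrt F\lesssim\rho^2$ there, so $|Dg_m|\lesssim\rho$ by interpolation. Then $F_0=\sum\chi_m^2F_{0,m}$ and $g=(\chi_mg_m)_m$ satisfy the global bounds.

If $\rho=1$, take $F_0=F$ on the ball. Otherwise $\max_{j\le3}|D^j\tilde F(0)|=1$. Let $m_+$ be the positive part of the largest eigenvalue of $D^2\tilde F(0)$. On $|y|\le\lambda$, the cubic Taylor polynomial of $\tilde F$ is at least $-C\lambda^s$ and has mean at most $\tilde F(0)+m_+\lambda^2$. Equivalence of norms on cubic polynomials yields
$$
\max_{j\le3}\lambda^j|D^j\tilde F(0)|\lesssim\tilde F(0)+m_+\lambda^2+\lambda^s. \tag{6}
$$
Since $s>3$, a small fixed $\lambda$ gives $\tilde F(0)+m_+\ge c_1>0$.

Let $\kappa\le c_1/2$ be a small constant. If $\tilde F(0)>\kappa$, then $\tilde g=\sqrt{\tilde F}$ has bounded second derivatives near zero. Returning to the original scale multiplies them by $\rho^{s/2-2}\le1$, as required.

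If $\tilde F(0)\le\kappa$, then (6) with $\lambda=\sqrt\kappa$ gives $|D\tilde F(0)|\lesssim\sqrt\kappa$. After a rotation, $\partial_1^2\tilde F\ge c_1/4$ on a cylinder $|y_1|,|y'|\le c_2$, where $c_2$ is independent of $\kappa$. For $\kappa$ and $c_3$ small and $|y'|\le c_3$, the function $\tilde F(\cdot,y')$ thus has a unique minimizer $\xi(y')$ in $(-c_2,c_2)$. The implicit function theorem bounds $\xi$ in $C^{s-1}$. The minimum $F_*(y')=\tilde F(\xi(y'),y')\ge0$ is bounded in $C^s$, because $DF_*=(D_{y'}\tilde F)(\xi,y')$.

With $v=y_1-\xi(y')$, Taylor's formula gives
$$
G:=\tilde F-F_*=\omega v^2,\qquad\omega=\int_0^1(1-\lambda)\,\partial_1^2\tilde F(\xi+\lambda v,y')\,d\lambda\ge c_1/8,
$$
and $\omega$ is bounded in $C^1$. Put $\tilde g=\sqrt\omega\,v\in C^1$. Off $\{v=0\}$,
$$
2\tilde g\,D^2\tilde g=D^2G-2D\tilde g\otimes D\tilde g=(D^2G-2\omega\,Dv\otimes Dv)+O(|v|).
$$
The bracket is Lipschitz and vanishes on $\{v=0\}$, so it is also $O(|v|)$. Hence $D^2\tilde g$ is bounded on both sides of this graph. As $D\tilde g$ is continuous, it is Lipschitz, and rescaling again costs $\rho^{s/2-2}\le1$.

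Finally, multiply $F_*$ by a fixed nonnegative cutoff equal to one near zero, and return to the original scale. The result is a nonnegative function of $n-1$ variables with bounded seminorm $[\,\cdot\,]_s$. The induction hypothesis decomposes it, which completes the decomposition on the ball. ∎

### Subdivision rules

Let $Q=(-1,1)^{1+d}$. A *box* is a set $B=S(Q)$, where $S(t,x)=(t_0+\lambda t,\ x_0+Ux)$, $\lambda>0$ and $U$ is invertible. Write $2B=S(2Q)$, let $I$ be the time interval of $B$, and put
$$
v=|\det U|,\qquad w=\|U^{-1}\|^{-1},\qquad\ell=\max\{\|U\|,\lambda^{1/p}\}.
$$
A *rule* is a finite, possibly empty, family of boxes $B_i=S_i(Q)$, $i\ge1$, with $2B_i\subset2Q$ and $\|U_i\|\le\frac12$, together with heights $H_i\ge\ell_i^\sigma$ and error shares $e_i>0$ such that
$$
\sup_t\sum_{i:\,t\in I_i}e_i\le\frac12,\qquad\sum_i\Big(\frac{v_iH_i}{e_i}\Big)^\gamma w_i^{-3b}\le\frac12. \tag{7}
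$$
The first condition will control the error at each time. The second will control the number of components over all times.

**Lemma B.2 (Existence of rules).**

*(i) For some $\rho_0\in(0,1)$, there is a rule covering $\overline Q$ with $\ell_i=\rho_0$ and $H_i=2\rho_0^\sigma$.*

*(ii) If $P\not\equiv0$ is a polynomial that is nonnegative on $2Q$, there is a rule covering $Z=\{P=0\}\cap\overline Q$ with $\sup_{2B_i}P<H_i$.*

*Proof.* For (i), use a grid of $O(\rho_0^{-d-p})$ boxes with $U=\rho_0\mathsf{Id}$, $\lambda=\rho_0^p$ and $e_i=c\rho_0^d$. The first condition in (7) holds for small $c$. The second sum is $O(\rho_0^{\sigma\gamma-3b-d-p})$, which tends to zero with $\rho_0$ by (4).

For (ii), both $P$ and $DP$ vanish on $Z$, so $P\le C_P\operatorname{dist}(\cdot,Z)^2$ on $2Q$. We use the $C^2$ cell decomposition of semialgebraic sets, with time as the first coordinate (van den Dries and Miller, 1996, §4). It writes $Z$ as a finite union of cells of the following form. After a permutation of the spatial coordinates, $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$, the cell is a $C^2$ graph $z=\xi(t,y)$ over an open subset of either $\mathbb R\times\mathbb R^k$ or $\{t_0\}\times\mathbb R^k$. In the latter case, we regard $\xi$ as independent of $t$.

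Thus $Z$ is a countable union of graphs $Z_m$, $m\ge1$, over compact rectangles inside these open sets. It suffices to cover each $Z_m$ with $2^{-m-1}$ in place of $\frac12$ in (7), since compactness of $Z$ then gives a finite subcover. Constants in the rest of this proof may depend on $P$ and $m$.

Suppose that $k<d$. In the rectangle, take a grid $(t_i,y_i)$ with spacing of order $\delta$ in time and $\sqrt\delta$ in $y$. For a large constant $C$, the boxes
$$
|t-t_i|<\delta,\qquad|y-y_i|_\infty<\sqrt\delta,\qquad|z-\xi(t_i,y_i)-D_y\xi(t_i,y_i)(y-y_i)|_\infty<C\delta
$$
cover $Z_m$. There are $O(\delta^{-1-k/2})$ of them, and $O(\delta^{-k/2})$ meet any given time. They satisfy $v_i\asymp\delta^{d-k/2}$, $w_i\asymp\delta$ and
$$\ell_i^\sigma\lesssim\delta^{\sigma/2}+\delta^{\sigma/p}\lesssim\delta^2.$$
For small $\delta$, their doubles lie in $2Q$ and within $O(\delta)$ of $Z$. We may therefore take $H_i=C'\delta^2$ and $e_i=c\delta^{k/2}$. Then $v_iH_i/e_i\lesssim\delta^{d-k+2}\le\delta^3$. The second sum in (7) is $O(\delta^{3\gamma-3b-(d+1)/2})$, which tends to zero by (4).

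If $k=d$, the cell lies in one time slice, because $Z$ has empty interior. Use $O(\delta^{-d})$ boxes with $U=\delta\,\mathsf{Id}$, $H_i=2\delta^\sigma$ and $e_i=c\delta^d$. Choose $\lambda\le\delta^p$ so small that $P\le\delta^\sigma$ on their doubles. The second sum is $O(\delta^{\sigma\gamma-3b-d})$, which again tends to zero. ∎

### Proof of the upper bound in Theorem 3.1

**Step 1: local polynomial approximation.** Put $F(t,x)=f(\sin^2t,x)$. This function is nonnegative on $\mathbb R^{1+d}$, has the same regularity as $f$, and runs through every $f_t$ as $t$ ranges over $[0,\pi/2]$. For any $(t_0,x_0)$ and $\ell>0$, consider the cylinder
$$|t-t_0|\le2\ell^p,\qquad|x-x_0|\le2\sqrt d\,\ell.$$
Interpolate $F$ at $\lceil\beta\rceil$ equally spaced times, and replace each resulting spatial function by its Taylor polynomial. This gives a polynomial of bounded degree within $C(\ell^{p\beta}+\ell^s)\lesssim\ell^s$ of $F$ on the cylinder.

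Suppose that $3<s=\beta<4$. Then finite differences of $F$ of a fixed high order and step $y$ are $O(|y|^s)$. The difference characterization of Hölder spaces of noninteger order gives $\|F\|_{C^s(\mathbb R^{1+d})}\lesssim1$ (Triebel, 1983, §2.5). Applying Lemma B.1 to a constant multiple of $r^{-s}F(r\,\cdot)$, we obtain
$$
F=F_0+|g|^2,\qquad F_0\ge0,\qquad\|F_0\|_{C^s}\lesssim1,\qquad\|D^3F_0\|_\infty\lesssim r^{s-3},\qquad\operatorname{Lip}(Dg)\lesssim\sqrt L.
$$
Both summands are supported in $\mathbb R\times[0,1]^d$. Since $h^3r^{s-3}=\varepsilon$, Lemmas A.3(i) and A.2 put every $F_0(t,\cdot)$ within $C\varepsilon$ of the cone of
$$\mathcal G_*=\mathcal G(h^{1+\eta},\varepsilon).$$
This grid will be part of our dictionary for every $s$. When $s<4$, we may therefore replace $F$ by $|g|^2$. If $g_1$ is the affine Taylor polynomial of $g$, then on the cylinder
$$\big||g|^2-|g_1|^2\big|\lesssim\sqrt L\,\ell^2\big(|g|+\sqrt L\,\ell^2\big).$$

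In both ranges of $s$, it remains to approximate a function $F\ge0$, supported in $\mathbb R\times[0,1]^d$, with $\sup_t\|F(t,\cdot)\|_{C^s}\lesssim1$. On every cylinder as above, some polynomial $P$ of degree at most a fixed $n_0$ satisfies
$$
|F-P|\lesssim(L\ell^\sigma)^{\mu/\sigma}(F+L\ell^\sigma)^{1-\mu/\sigma}\quad\text{pointwise}. \tag{8}
$$

**Step 2: a finite list of rules.** Let $\mathcal P$ be the compact set of polynomials of degree at most $n_0$ that are nonnegative on $2Q$ and have supremum one there. For each $P\in\mathcal P$, take a rule from Lemma B.2(ii). Choose nonnegative bumps $\chi_i\in C_c^\infty(B_i)$ and $\chi_0\in C_c^\infty(2Q\cap\{P>0\})$ whose sum is positive on $\overline Q$.

The inequalities $\sup_{2B_i}P<H_i$ and $\min_{\operatorname{supp}\chi_0}P>0$ persist under small uniform perturbations. By compactness, there are $c_0>0$ and a finite list of these rules with the following property. Whenever a function $\tilde F$ is uniformly within $c_0$ of $\mathcal P$ on $2Q$, some listed rule satisfies
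$$
\tilde F\le H_i\ \text{ on }2B_i\quad(i\ge1),\qquad\tilde F\ge c_0\ \text{ on }\operatorname{supp}\chi_0. \tag{9}
$$
Add the rule of Lemma B.2(i) to the list, with bumps chosen in the same way and $\chi_0=0$. The list does not depend on $F$ or $h$.

Fix an even integer $q$ with $\eta(q-3)\ge d+2\sigma$. For each listed rule, put $\zeta_i=\chi_i(\sum_{j\ge0}\chi_j^q)^{-1/q}$. These functions are smooth near $\overline Q$, and $\sum_{i\ge0}\zeta_i^q=1$ there.

**Step 3: the tree.** The root $\varnothing$ has the map $S_\varnothing(t,x)=(2t,2x)$, the corresponding values of $v,w,\ell$, and $e_\varnothing=\varepsilon$. Applying a rule to a node $\nu$ creates children $\nu i$, $i\ge1$, with
$$
S_{\nu i}=S_\nu\circ S_i,\qquad(v,w,\ell,e)_{\nu i}=(v_\nu v_i,\ w_\nu w_i,\ \ell_\nu\ell_i,\ e_\nu e_i).
$$
Thus $v_\nu$ is the spatial Jacobian of $S_\nu$, its spatial singular values lie in $[w_\nu,\ell_\nu]$, and its time factor is at most $\ell_\nu^p$. Let $B_\nu=S_\nu(Q)$ and $M_\nu=\sup_{2B_\nu}F$.

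Call $\nu$ *polynomial* if $L\ell_\nu^\sigma\le\kappa M_\nu$, where $\kappa\in(0,1)$ is a small constant. By (8), the function $\tilde F=F\circ S_\nu/M_\nu$ is then within $C\kappa^{\mu/\sigma}$ of a polynomial on $2Q$. Adding this error to the polynomial and normalizing gives an element of $\mathcal P$ within $4C\kappa^{\mu/\sigma}$ of $\tilde F$. Fix $\kappa$ so that this is less than $c_0$. Define
$$
H_\nu=M_\nu+\kappa^{-1}\rho_0^{-\sigma}L\ell_\nu^\sigma,\qquad X_\nu=\frac{v_\nu H_\nu}{e_\nu},\qquad Y_\nu=X_\nu\Big(\frac h{w_\nu}\Big)^3,
$$
and the potential
$$\Phi_\nu=X_\nu^{a+\eta}Y_\nu^b=X_\nu^\gamma(h/w_\nu)^{3b}.$$

If $X_\nu\le1$ or $Y_\nu\le1$, then $\nu$ is a leaf. Otherwise we split it. We use a rule satisfying (9) if $\nu$ is polynomial, and the rule of Lemma B.2(i) if it is not.

In both cases $H_{\nu i}\le H_iH_\nu$. In the first, this follows from (9) and $\ell_i^\sigma\le H_i$. In the second, $M_{\nu i}\le M_\nu<\kappa^{-1}L\ell_\nu^\sigma$, so
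$$H_{\nu i}\le2\kappa^{-1}L\ell_\nu^\sigma\le2\rho_0^\sigma H_\nu.$$
Therefore (7) gives $\sum_i\Phi_{\nu i}\le\frac12\Phi_\nu$. Since $H_\varnothing\lesssim L$, it follows from (5) that
$$
\sum_\nu\Phi_\nu\le2\Phi_\varnothing\lesssim(L/\varepsilon)^\gamma h^{3b}\le h^{-d-\sigma\eta}. \tag{10}
$$
Every split node has $\Phi_\nu>1$ and boundedly many children. The tree is thus finite, with $O(h^{-d-\sigma\eta})$ nodes.

**Step 4: a partition of unity.** Fix $\zeta_\varnothing\in C_c^\infty(B_\varnothing)$ with values in $[0,1]$ and equal to one on $[0,\pi/2]\times[0,1]^d$. At each split node, set $\zeta_{\nu i}=\zeta_\nu\cdot(\zeta_i\circ S_\nu^{-1})$ for $i\ge0$. Then
$$
\zeta_\varnothing^q=\sum_{\nu\text{ leaf}}\zeta_\nu^q+\sum_{\nu\text{ split, polynomial}}\zeta_{\nu0}^q. \tag{11}
$$
Let $\zeta$ denote $\zeta_\nu$ or $\zeta_{\nu0}$. In the product $\zeta\circ S_\nu$, the factor introduced $m$ generations earlier is composed with a spatial contraction of norm at most $2^{-m}$. All factors take values in $[0,1]$ and come from a finite list. By the Leibniz rule, uniformly in the depth,
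$$
|D_x^j(\zeta\circ S_\nu)|\le\Big(C\sum_{m\ge0}2^{-m}\Big)^j\lesssim1,\qquad|D_x^j\zeta|\lesssim w_\nu^{-j}\qquad(j\le q). \tag{12}
$$

Fix $t\in[0,\pi/2]$, and call $\nu$ *active* if $\zeta_\nu(t,\cdot)\not\equiv0$. The parent of an active node is active. The first condition in (7) therefore gives
$$
\sum_{\nu\text{ active}}e_\nu\le2\varepsilon. \tag{13}
$$

**Step 5: approximation of the pieces.** By (11), $F(t,\cdot)$ is a sum of pieces $u=\zeta^qF$, at most one for each active node. We suppress $t$ from the notation. The ball of radius $w_\nu$ about any point of $\operatorname{supp}\zeta$ lies in the time slice of $2B_\nu$. There are four cases.

*(a) A leaf with $X_\nu\le1$.* We discard the piece, at cost $\|u\|_1\le2^dv_\nu H_\nu\le2^de_\nu$.

*(b) Any other leaf.* Here $Y_\nu\le1$. Taylor's theorem on balls of radius $w_\nu$ gives $|D^jF|\lesssim w_\nu^{-j}(M_\nu+w_\nu^s)$ on $\operatorname{supp}\zeta$ for $j\le3$. By (12) and the last inequality in (5),
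$$|D^3u|\lesssim\zeta^{q-3}\big(H_\nu w_\nu^{-3}+\varepsilon h^{-3}\big).$$
Lemma A.3(i), with $\tau=h^{1+\eta}$, gives an error $O(e_\nu+\varepsilon\int\zeta^{q-3})$. Considering $\zeta\ge h^\eta$ and $\zeta<h^\eta$ separately, we also have $\zeta^{q-3}\le h^{-3\eta}\zeta^q+h^{\eta(q-3)}$.

*(c) A split polynomial node with $w_\nu\ge h$.* By (9), $F\ge c_0M_\nu$ on $\operatorname{supp}\zeta$. Put $G=F*\psi_h+Ch^s$, with $C$ chosen so that $F\le G\le F+2Ch^s$. On $\operatorname{supp}\zeta$,
$$|D^jG|\lesssim h^{-j}M_\nu\lesssim h^{-j}G\qquad(1\le j\le q).$$
Apply Lemma A.3(ii) to $\zeta^qG$, with $\rho=h$ and $\tau=h^{1+\eta}$. The error for $u$ is $O(h^s\int\zeta^q+h^{\eta q})$.

*(d) A split polynomial node with $w_\nu<h$.* Work in the coordinates of $B_\nu$, with $\hat F=F\circ S_\nu$, and let $\rho=X_\nu^{-1/\mu}<1$. Apply (8) with $\ell=\rho\ell_\nu$. It shows that $\hat F$ is within $C\rho^\mu H_\nu$ of a polynomial on every spatial ball of radius $\rho$ centered in $[-1,1]^d$. Hence $G=\hat F*\psi_\rho+C'\rho^\mu H_\nu$ satisfies
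$$\hat F\le G\le\hat F+2C'\rho^\mu H_\nu\quad\text{on }[-1,1]^d.$$
As in (c), $|D^jG|\lesssim\rho^{-j}M_\nu\lesssim\rho^{-j}G$ on the support of $\zeta\circ S_\nu$. Apply Lemma A.3(ii) with $\tau_\nu=\rho h^\eta$. In the original coordinates, the error for $u$ is
$$O(v_\nu\rho^\mu H_\nu+h^{\eta q})=O(e_\nu+h^{\eta q}).$$

Summing with (5), (11), (13) and the bound on the number of nodes, the total error is
$$
O\big(\varepsilon h^{-3\eta}+h^{-d-\sigma\eta}h^{\eta(q-3)}\big)=O(\varepsilon h^{-3\eta}).
$$

**Step 6: the dictionary.** We discretize by Lemma A.2. Cases (b) and (c) use the common grid $\mathcal G_*$. Each node of type (d) uses the image of $\mathcal G(\tau_\nu,\varepsilon)$ under the spatial part of $S_\nu$. None of these dictionaries depends on $t$. The mixtures being discretized have total mass $O(1)$, so the additional error is $O(\varepsilon)$.

In case (d), we have $X_\nu>1$ and $w_\nu<h$. By (4), the size of the node's dictionary is at most
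$$Ch^{-2d\eta}X_\nu^{d/\mu}\le Ch^{-2d\eta}\Phi_\nu.$$
By (10), the union of all the dictionaries has $O(h^{-d-(\sigma+2d)\eta})$ elements. Every $f_t$ is within $O(h^{d\theta-3\eta})$ of its cone. Apply Lemma A.1 and choose $h$ in terms of $K$. Since $\eta$ is arbitrary, the upper bound follows. ∎

## Appendix C. Lower bounds

Let $u(y)=1-|y|^2$. Fix a smooth $G:\mathbb R^d\to[0,1]$, supported in the ball of radius two, that equals $u^2$ on the unit ball. Fix also a smooth density $f^*$ supported in $(\frac12,1)^d$. For $n\ge1$, put $r=1/(12n)$ and $\mathcal J=\{3,9,\dots,6n-3\}^d$, and define
$$
f^z(x)=r^s\sum_{j\in\mathcal J}G(x/r-j-z)+\Big(1-12^{-d}r^s\int G\Big)f^*(x),\qquad z\in[0,1]^d.
$$
The summands have disjoint supports. Each $f^z$ is a density supported in $[0,1]^d$, with $C^s$ norm bounded independently of $n$ and $z$.

**Proposition C.1 (Cost of moving spheres).** *There are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\Lambda^2=2(s+4)\log(1/(r\delta))$. Let $\Gamma\subset[0,1]^d$ be a union of $N\ge1$ unit segments, parallel to the last axis and at mutual distance at least $\sqrt\delta$. Suppose that a dictionary of size $K$ satisfies*
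$$K\Lambda^{2d}\le c\,Nr^{-d}\delta^{-(d+1)/2},$$
*or that it is spherical and satisfies $K\Lambda^{2d}\le c\,(r\delta)^{-d}$. Then, for some $z\in\Gamma$, every mixture from the dictionary is at $L^1$ distance at least $cr^s\delta^3$ from $f^z$.*

The proof shows that a Gaussian that puts mass just inside a sphere must also put mass very close to the sphere, unless it is a small tangent plate. Such a plate is useful for few values of $z$.

*Proof.* Dilate space by $1/r$. This preserves $L^1$ distances between densities, and the target becomes $r^{s+d}u(x-j-z)^2$ on the unit ball about $j+z$. For a constant $\kappa\in(0,1)$ to be chosen, let
$$
V=\{0\le u\le\kappa\delta\},\qquad W=\{\delta\le u\le2\delta,\ y_d\ge\tfrac12\}.
$$
Put $V_z=\mathcal J+z+V$ and $W_z=\mathcal J+z+W$. Then $|V_z|\lesssim\kappa\delta r^{-d}$ and $|W_z|\asymp\delta r^{-d}$.

Let $\phi$ be a dictionary element with mean $m$, orthonormal principal axes $o_i$ and standard deviations $\lambda_i$. Define
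$$
T_\phi=\{x:|o_i\cdot(x-m)|\le\Lambda\lambda_i\ \text{for all }i\},\qquad b_i=2\Lambda\delta/\lambda_i,
$$
$$
S_\phi=\{y\in W:(o_i\cdot y)^2+\delta\le b_i^2\ \text{for all }i\}.
$$
The mass of $\phi$ outside $T_\phi$ is at most $2de^{-\Lambda^2/2}$, and
$$
|T_\phi|\prod_ib_i=(4\Lambda^2\delta)^d. \tag{14}
$$
The exceptional set is $\mathcal E_z=\bigcup_\phi\big(T_\phi\cap(\mathcal J+z+S_\phi)\big)$.

**Step 1: mass near the sphere.** We claim that every dictionary element satisfies
$$
\int_{W_z\setminus\mathcal E_z}\phi\le\frac{4de^2}\kappa\int_{V_z}\phi+2de^{-\Lambda^2/2}. \tag{15}
$$
A point $x=j+z+y$ of $(T_\phi\cap W_z)\setminus\mathcal E_z$ has $(o_i\cdot y)^2+\delta>b_i^2$ for some $i$. Fix $i$ and $j$. Consider a half-line $y=y^\perp\pm vo_i$, with $v\ge0$ and $y^\perp\perp o_i$, that contains such a point. Along it, $u=u_0-v^2$ with $u_0\ge\max\{\delta,b_i^2\}$.

The segment $J$ of this half-line on which $0\le u\le2\delta$ satisfies
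$$
|J|\le\frac{2\delta}{\sqrt{u_0}}\le\frac{\lambda_i}\Lambda,\qquad|J\cap V|\ge\frac{\kappa\delta}{2\sqrt{u_0}}.
$$
Since $j+z+J$ meets $T_\phi$ and is parallel to a principal axis, $\log\phi$ varies on it by at most $(\Lambda+\Lambda^{-1})/\Lambda\le2$. The integral of $\phi$ over $j+z+J$ is thus at most $4e^2/\kappa$ times its integral over $j+z+(J\cap V)$. Integrating over the half-lines and summing over $i$ and $j$ proves (15).

**Step 2: the exceptional set is small on average.** Let $z$ be uniform on $\Gamma$. Fix $\phi$ with $S_\phi\ne\emptyset$, so that every $b_i\ge\sqrt\delta$. The $\frac12\sqrt\delta$-neighborhood $S'$ of $S_\phi$ lies in
$$\{y:|o_i\cdot y|\le2b_i\ \text{for all }i\}\cap\{|u|\le3\sqrt\delta\}.$$
Each point of $S'$ has $|o_i\cdot y|\ge1/(2\sqrt d)$ for some $i$. This forces $b_i\gtrsim1$, and the corresponding part of $S'$ meets each line parallel to $o_i$ in length $O(\sqrt\delta)$. Hence $|S'|\lesssim\sqrt\delta\prod_ib_i$.

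For fixed $x$, at most one $j\in\mathcal J$ can satisfy $x\in j+\Gamma+W$. By packing disjoint balls of radius $\frac12\sqrt\delta$, at most $C\delta^{-d/2}|S'|$ segments of $\Gamma$ meet $x-j-S_\phi$. Each meets it in length $O(\delta)$, because $|\partial_du|\ge1$ when $y_d\ge\frac12$. Therefore
$$
\mathbb P(x\in\mathcal J+z+S_\phi)\lesssim\delta\min\Big\{1,\ N^{-1}\delta^{-(d-1)/2}\prod_ib_i\Big\}. \tag{16}
$$
Integrating over $T_\phi$, using (14) and summing over $\phi$, we get
$$\mathbb E|\mathcal E_z|\lesssim K\Lambda^{2d}N^{-1}\delta^{(d+3)/2}.$$
For a spherical Gaussian the $b_i$ coincide, so all of them are $\gtrsim1$. In that case (14) and the first bound in (16) give $\mathbb E|\mathcal E_z|\lesssim K\Lambda^{2d}\delta^{d+1}$. Under either hypothesis, with $c$ small, some $z\in\Gamma$ has $|\mathcal E_z|\le\frac12|W_z|$.

**Step 3: separation.** For this $z$, set
$$\Psi=\mathbf 1_{W_z\setminus\mathcal E_z}-\frac{4de^2}\kappa\mathbf 1_{V_z}.$$
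By (15), the integral of $\Psi$ against any mixture is at most $2d(r\delta)^{s+4}\le2d\delta_0r^s\delta^3$. The dilated target is at least $r^{s+d}\delta^2$ on $W_z$ and at most $r^{s+d}\kappa^2\delta^2$ on $V_z$. Its integral against $\Psi$ is therefore at least $(c'-C\kappa^2)r^s\delta^3$. Choose $\kappa$ and then $\delta_0$ small, and divide by $\|\Psi\|_\infty$. ∎

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Join the segments of $\Gamma$ into a polygonal path with $2N-1$ edges. Traverse each edge in equal time, using a fixed smooth monotone profile that is constant near its endpoints. The resulting path $z(t)$ has $|z^{(j)}|\lesssim N^j$ for each fixed $j$. The $C^\beta$ norm of $t\mapsto f^{z(t)}(x)$ is then $O(1+r^sN^\beta)$. Thus this curve lies in $\mathcal F^{s,\beta}$ whenever $N\le r^{-p}$, where $p=s/\beta$.

By monotonicity, we may assume that $K$ is large. Put $\bar K=C_1K\log^dK$, with $C_1$ a large constant, and make the following choices.

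| $\delta$ | $n$ | $N$ | Order of $r^s\delta^3$ |
|---|---|---|---|
| $\delta_0$ | $\lceil\bar K^{1/d}\rceil$ | $1$ | $\bar K^{-s/d}$ |
| $\bar K^{-\frac{2p}{d(2p+d-1)}}$ | $\lceil\delta^{-\frac{d-1}{2p}}\rceil$ | $\lfloor\delta^{-1/2}\rfloor^{d-1}$ | $\bar K^{-\frac{6p+s(d-1)}{d(2p+d-1)}}$ |
| $\bar K^{-2/(d+1)}$ | $1$ | $1$ | $\bar K^{-6/(d+1)}$ |

In each row, $N\le r^{-p}$, $Nr^{-d}\delta^{-(d+1)/2}\asymp\bar K$ and $\Lambda^2\lesssim\log K$. The constants are independent of $C_1$ once $K\ge C_1$, so Proposition C.1 applies. The three exponents in the last column are those in (1). This proves the lower bound of Theorem 3.1.

For Theorem 3.2, the first row gives the exponent $s/d$. To obtain $3/d$, take $n=1$ and $\delta=\bar K^{-1/d}$. For spherical dictionaries, use $N=1$ and the second hypothesis of Proposition C.1.

For general dictionaries and $\beta\le1/d$, let $z(t)$ be the Hilbert curve, which is $1/d$-Hölder and maps $[0,1]$ onto $[0,1]^d$. Then $t\mapsto f^{z(t)}$ belongs to $\mathcal F^{s,\beta}$ and passes through every $f^z$. The first hypothesis of Proposition C.1 holds with $N=\lfloor\delta^{-1/2}\rfloor^{d-1}$, and the error is again at least $c\bar K^{-3/d}$. ∎
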